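\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the PAC Bound for\\ Reinforcement Learning with Rich Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the PAC bound of Krishnamurthy, Agarwal and Langford for reinforcement learning with rich observations and deterministic hidden transitions. Their argument rests on a depth-first search that must recognize hidden states it has already learned. We show that no such recognition is needed. It is enough to follow an optimistic predictor, replay the resulting action sequences, and discard predictors that violate the Bellman equation along them. The analysis takes about a page and consists of a telescoping sum, the pigeonhole principle and Bernstein's inequality. It improves the original bound by a factor $H^2K$, for horizon $H$ and $K$ actions. The same lemma also yields a short proof of the theorem for the original algorithm, with its published parameters.
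\end{abstract}

\section{Introduction}

Krishnamurthy, Agarwal and Langford~\cite{KAL} showed that an agent can explore efficiently even if it never sees the same observation twice. Their model has $H$ steps, $K$ actions, at most $M$ hidden states per step, deterministic transitions, and a class of $N$ predictors containing $Q^\star$. Their algorithm, LSVEE, finds an $\epsilon$-suboptimal policy with probability $1-\delta$ in
\begin{equation}\label{eq:kal}
\tilde{O}\left(\frac{MH^6K^2}{\epsilon^3}\log(N/\delta)\log(1/\delta)\right)
\end{equation}
episodes. The proof passes through four subroutine theorems and nine lemmas. Where does this length come from?

Most of it serves one purpose. LSVEE searches a tree of $K^H$ action sequences, and it must prune every branch that leads to an already learned state. It therefore needs a test for learned states, a regression step that makes the test succeed, and tolerances that fit together across layers. Later proofs based on Bellman rank~\cite{OLIVE,Bilin,BE} avoid the search. They use a geometric or dimension-counting argument in its place, and their bounds are quadratic in $M$, so they do not imply~\eqref{eq:kal}. Can one obtain~\eqref{eq:kal} with neither the search nor the geometry?

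One can, because only the analysis needs to know whether a state is new. A learner that checks every state on its own trajectories will check some states many times, but it can afford to. Our contributions are:
\begin{enumerate}
\item A proof of~\eqref{eq:kal} under the same assumptions, with $H^4K$ in place of $H^6K^2$ (Theorem~\ref{thm:replay}). The algorithm is a single loop of fixed length. There is no recursion, state test, squared loss, induction over layers or potential function. Appendices~\ref{app:analysis} and~\ref{app:replay} contain the whole proof.
\item A proof that LSVEE itself attains~\eqref{eq:kal} (Theorem~\ref{thm:lsvee}), since the theorem in~\cite{KAL} is stated for that algorithm. This takes one more lemma, and Theorem~\ref{thm:replay} does not depend on it.
\end{enumerate}
Neither proof invokes any result from the reinforcement learning literature.

\section{The Model}

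We work in the model of~\cite{KAL} and mostly keep its notation.

\subsection{Basic Definitions}

The hidden states form disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $M$. There are $K$ actions, and the observation space $\mathcal X$ may be infinite. At step $h$ of an episode the process is in a state $s_h\in\mathcal S_h$, and a fresh pair $(x,r)\in\mathcal X\times[0,1]^K$ is drawn from a distribution $D_{s_h}$. The agent sees $x$, picks an action $a$, and receives $r_h=r(a)$. The process then moves to the next layer. After step $H$ it ends at a symbol $s_{H+1}=\bot$, which we do not count as a state. The return $\sum_h r_h$ lies in $[0,1]$.

A policy $\pi$ maps observations to actions, and $V(\pi)$ is its expected return. Let $\bar r_s(x,a)$ be the conditional mean of $r(a)$ given $x$ under $D_s$. With $s'$ denoting the successor of $s$ under $a$, the optimal values are
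\[
Q^\star_s(x,a)=\bar r_s(x,a)+\E\, V^\star(s'),\qquad
V^\star(s)=\E_{x\sim D_s}\max_a Q^\star_s(x,a),\qquad V^\star(\bot)=0 .
\]
Every policy has $V(\pi)\le V^\star:=\E\,V^\star(s_1)$. It is \emph{$\epsilon$-suboptimal} if $V(\pi)\ge V^\star-\epsilon$.

\subsection{Main Assumptions}

\begin{assum}[Reactive Value Functions]\label{as:1}
The value $Q^\star_s(x,a)$ is the same for all states $s$ that can emit $x$. We denote it by $Q^\star(x,a)$.
\end{assum}

\begin{assum}[Realizability]\label{as:2}
The learner has a class $\F$ of $N$ predictors $f(x,a)\in[0,1]$, one of which is $f^\star=Q^\star$.
\end{assum}

\begin{assum}[Deterministic Transitions]\label{as:3}
The start state $s_1$ is fixed, and action $a$ in state $s$ always leads to the same successor $s\circ a$.
\end{assum}

A \emph{path} is a sequence of actions played from the start, and $\varnothing$ is the empty path. By Assumption~\ref{as:3}, the agent can return to any state it has visited by replaying the path that led there. We identify a path with the state it reaches.

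Each predictor $f$ has a greedy policy $\pi_f(x)=\arg\max_a f(x,a)$, with ties broken in a fixed way. Its \emph{predicted value} is $V^f(s)=\E_{x\sim D_s}\max_a f(x,a)$, with $V^f(\bot)=0$. Its \emph{residual} and \emph{Bellman error} at $s$ are
\[
\Delta^f_s(x,a)=f(x,a)-\bar r_s(x,a)-V^f(s\circ a),\qquad
B^f(s)=\E_{x\sim D_s}\,\Delta^f_s(x,\pi_f(x)).
\]
We use Assumptions~\ref{as:1} and~\ref{as:2} only through their immediate consequences: at every state $s$,
\begin{equation}\label{eq:star}
V^{f^\star}(s)=V^\star(s),\qquad \Delta^{f^\star}_s=0\ \text{ almost surely},\qquad B^{f^\star}(s)=0 .
\end{equation}

\subsection{Connections to Other Models and Techniques}

The ingredients of our proof come from the following lines of work.

\textbf{Deterministic Hidden Dynamics:} Replaying paths, and training on the prefixes of sampled trajectories, are ideas of~\cite{KAL}. So is the argument that a poor policy must often reach an unlearned state, of which there are at most $MH$. That argument descends from the explore-or-exploit lemmas for tabular MDPs~\cite{E3,Rmax}. Our Lemma~\ref{lem:explore} is a version that compares a policy with its own predicted value rather than with $V^\star$, which frees it from all preconditions. The VALOR algorithm of Dann et al.~\cite{VALOR} is oracle-efficient, and they report a variant whose sample bound improves on~\eqref{eq:kal}. VALOR keeps the depth-first search, a state identity test and layer-dependent tolerances.

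\textbf{Bellman Rank:} From the OLIVE algorithm of Jiang et al.~\cite{OLIVE} we take optimism at the start state, the importance-weighted estimate of the Bellman error, and the telescoping identity. OLIVE allows stochastic transitions and needs $\tilde O(M^2H^3K\log(N/\delta)/\epsilon^2)$ episodes. It measures errors averaged over a distribution of states, so it needs a volumetric argument to certify progress. Later treatments use an elliptical potential~\cite{Bilin,FR} or an eluder dimension~\cite{BE}. Under realizability alone, their bounds remain quadratic in the rank. We measure errors at individual hidden states, so progress is a count.

\textbf{Local Simulators:} The closest algorithms in design are TensorPlan~\cite{TP} and SimGolf~\cite{Sim}. Both roll out an optimistic hypothesis and use resets to check Bellman consistency at the visited states, which are observable in their settings. They are analyzed through eluder dimension and coverability, respectively. Wen and Van Roy~\cite{WV} earlier combined optimism with Bellman constraints in fully deterministic systems. Our observation is that, when the resets are to hidden states, this design has a pigeonhole analysis that recovers~\eqref{eq:kal}.

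\section{The Result}

Throughout, $\epsilon,\delta\in(0,1)$. As in~\cite{KAL}, the learner knows $M$, and we count episodes rather than computation.

\subsection{The Algorithm}

Algorithm~\ref{alg:replay}, which we call \textsc{Replay}, deletes predictors as it runs. Those not yet deleted are the \emph{survivors}. Its parameters are
\[
\eta=\frac{\epsilon}{12H},\qquad
m=\left\lceil\frac2\epsilon\log\frac{2MH}{\delta}\right\rceil,\qquad
n=\left\lceil\frac{16K}{\eta^2}\log\frac{12MH^2mN}{\delta}\right\rceil .
\]

\begin{algorithm}[h]
\caption{\textsc{Replay}$(\F,\epsilon,\delta)$}\label{alg:replay}
\begin{algorithmic}[1]
\State Estimate every $V^f(s_1)$ by averaging $\max_a f(x,a)$ over $n$ initial observations. Call \textsc{Audit}$(\varnothing)$.
\For{$t=1,\dots,MH$}
\State Let $f_t$ be a survivor with the largest estimate of $V^f(s_1)$ (any predictor if none survives).
\State Run $\pi_{f_t}$ for $m$ \emph{exploration episodes}.
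\State Call \textsc{Audit} on the prefixes of lengths $1,\dots,H-1$ of each of the $m$ action sequences.
\EndFor
\State Run each $\pi_{f_t}$ for $n$ more episodes, and return the one with the highest average return.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{Audit}$(p)$}
\begin{algorithmic}[1]
\State In each of $n$ episodes, play $p$, observe $x$, take a uniformly random action $a$, and record the reward $r$ and the next observation $x'$.
\State Delete each $f$ for which the average of
\[
Z_f=K\,\mathbf 1[a=\pi_f(x)]\Big(f(x,a)-r-\max_{a'}f(x',a')\Big)
\]
exceeds $\eta$ in absolute value. The maximum is read as $0$ if $a$ ends the episode.
\end{algorithmic}
\end{algorithm}

\textbf{Intuition for Replay:} After a state has been audited, all survivors have small Bellman error there. There are only $MH$ states, so in some round the exploration episodes find nothing new. The policy of that round rarely leaves the audited states, and hence earns nearly what it predicts. By optimism, it predicts nearly $V^\star$ or more. The learner cannot tell which round this is, so it compares all of them at the end.

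\subsection{The PAC Guarantee}

\begin{theorem}[PAC bound]\label{thm:replay}
Under Assumptions~\ref{as:1}--\ref{as:3}, \textsc{Replay} returns an $\epsilon$-suboptimal policy with probability at least $1-\delta$. On every run, the number of episodes is
\[
O\left(\frac{MH^4K}{\epsilon^3}\,\log\frac{2MHN}{\epsilon\delta}\,\log\frac{2MH}{\delta}\right).
\]
\end{theorem}

The next statement is the main theorem of~\cite{KAL}, with its logarithms written out. Appendix~\ref{app:code} recalls the algorithm.

\begin{theorem}[PAC bound for LSVEE]\label{thm:lsvee}
Under Assumptions~\ref{as:1}--\ref{as:3}, with probability at least $1-\delta$, LSVEE returns an $\epsilon$-suboptimal policy and the number of episodes is
\[
O\left(\frac{MH^6K^2}{\epsilon^3}\,\log\frac{2MHKN}{\epsilon\delta}\,\log\frac{2MH}{\delta}\right).
\]
\end{theorem}

The gap between the two bounds has two sources.
\begin{enumerate}
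\item LSVEE works to accuracy of order $\epsilon/H^2$ at each state. The telescoping sum has only $H$ terms, so order $\epsilon/H$ is enough. This saves $H^2$.
\item LSVEE tests each of the $K$ successors of a state with a separate sample, while an audit uses a single sample. This saves $K$.
\end{enumerate}
Up to logarithms, Theorem~\ref{thm:replay} is better than the bound for OLIVE when $M>H/\epsilon$, and worse when $M<H/\epsilon$.

\section{Discussion}

In this model the learner must be able to return to a hidden state, but it never has to identify one. Our argument leaves two questions unanswered.
\begin{enumerate}
\item With stochastic transitions, a path no longer isolates a state. Is there a comparably short argument in that setting with linear dependence on $M$?
\item Like LSVEE, \textsc{Replay} enumerates $\F$. Can an oracle-efficient method such as VALOR also do without its state identity test?
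\end{enumerate}

\appendix

\section{The Core Analysis}\label{app:analysis}

Consider any procedure that works in rounds. In round $t$ it chooses $f_t\in\F$ from the data so far and runs $\pi_{f_t}$ for $m$ fresh exploration episodes. It may also collect other data, and it may stop. Let $L_t$ consist of $s_1$ and all states visited by the exploration episodes of rounds before $t$. The procedure does not need to know $L_t$.

\begin{lemma}[Some policy earns what it predicts]\label{lem:explore}
Let $\gamma\in(0,1)$. With probability at least $1-MHe^{-\gamma m}$, if the procedure completes $MH$ rounds, then some $t\le MH$ satisfies
\[
V(\pi_{f_t})\ \ge\ V^{f_t}(s_1)-H\max_{s\in L_t}|B^{f_t}(s)|-\gamma .
\]
\end{lemma}

\begin{proof}
Fix a predictor $f$ and a set of states $L\ni s_1$. In an episode of $\pi_f$, let $\tau\le H+1$ be the first step with $s_\tau\notin L$, and put $q(f,L)=\mathbb P[\tau\le H]$. Telescoping gives
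\[
V^f(s_1)=\sum_{h<\tau}r_h+\sum_{h=1}^H\mathbf 1[h<\tau]\Big(V^f(s_h)-r_h-V^f(s_{h+1})\Big)+V^f(s_\tau).
\]
The first sum is at most the return. In the second, the event $h<\tau$ is determined by $s_1,\dots,s_h$ and implies $s_h\in L$. Given these states, the bracket has mean $B^f(s_h)$. The last term is at most $\mathbf 1[\tau\le H]$. Taking expectations,
\begin{equation}\label{eq:exit}
V^f(s_1)\le V(\pi_f)+H\max_{s\in L}|B^f(s)|+q(f,L).
\end{equation}

The pair $(f_t,L_t)$ is fixed before the exploration episodes of round $t$. Hence the probability that round $t$ takes place with both $q(f_t,L_t)>\gamma$ and $L_{t+1}=L_t$ is at most $(1-\gamma)^m\le e^{-\gamma m}$. Exclude these events for all $t\le MH$. The set $L_t$ starts with one state and never has more than $MH$, so it fails to grow in at least one of $MH$ rounds. In that round $q(f_t,L_t)\le\gamma$, and~\eqref{eq:exit} gives the claim.
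\end{proof}

We also use a standard form of Bernstein's inequality. Let $\bar Z$ be the average of $n$ independent copies of $Z$, and let $\lambda,\ell>0$ with $\lambda|Z|\le1$. Then with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:bern}
|\bar Z-\E Z|\le\lambda\,\E Z^2+\frac{\ell}{\lambda n}.
\end{equation}
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so $\E e^{\pm\lambda Z}\le\exp(\pm\lambda\E Z+\lambda^2\E Z^2)$, and Markov's inequality applied to $e^{\pm\lambda n\bar Z}$ gives~\eqref{eq:bern}.

\section{Proof of Theorem~\ref{thm:replay}}\label{app:replay}

\textbf{Sample Complexity:} \textsc{Replay} runs $MHm$ exploration episodes and $2+MHm(H-1)+MH\le3MH^2m$ batches of $n$ episodes. The total is $O(MH^2mn)$, which is the stated bound.

\textbf{Estimation:} Each batch yields at most $N$ averages. Given the past, each of them averages $n$ independent copies of a variable $Z$ with $|Z|\le2K$ and $\E Z^2\le4K$. In an audit this holds because $|Z_f|\le2K$ and $Z_f\ne0$ with probability at most $1/K$. In the other batches $Z\in[0,1]$. Apply~\eqref{eq:bern} with $\lambda=\eta/(8K)$ and $\ell=\log(12MH^2mN/\delta)$, so that each term on its right side is at most $\eta/2$. By a union bound, with probability at least $1-\delta/2$ every average is within $\eta$ of its mean.

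\textbf{Suboptimality:} With probability at least $1-\delta$, this event holds together with the conclusion of Lemma~\ref{lem:explore} for $\gamma=\epsilon/2$. In an audit at $s$ we have $\E Z_f=B^f(s)$. So $f^\star$ is never deleted, by~\eqref{eq:star}, and the choice of $f_t$ gives $V^{f_t}(s_1)\ge V^\star-2\eta$. Every $s\in L_t$ is audited before round $t$, so $|B^{f_t}(s)|\le2\eta$ on $L_t$. The round supplied by Lemma~\ref{lem:explore} therefore has
\[
V(\pi_{f_t})\ge V^\star-2\eta-2H\eta-\epsilon/2 .
\]
The final comparison loses at most $2\eta$ more, and $(2H+4)\eta\le6H\eta=\epsilon/2$. \qed

\section{Full Pseudocode for LSVEE}\label{app:code}

The remaining appendices concern only Theorem~\ref{thm:lsvee}. Algorithms~\ref{alg:lsvee} and~\ref{alg:dfs} restate Algorithms 1--3 of~\cite{KAL}, with the consensus test written inline. Sample sizes are rounded up. The parameters are
\[
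\phi=\frac{\epsilon}{320H^2\sqrt K},\qquad u=\sqrt K\phi,\qquad
n_1=\frac{32}{\epsilon^2}\log\frac{12MH}\delta,\qquad n_2=\frac8\epsilon\log\frac{6MH}\delta ,
\]
and, in a call with confidence parameter $\delta'$,
\[
n_{\rm test}=\frac2{\phi^2}\log\frac{4MKHN}{\delta'},\qquad
n_{\rm train}=\frac{24}{\phi^2}\log\frac{8MHN}{\delta'},\qquad
\theta=2\phi^2+\frac{22\log(4MHN/\delta')}{n_{\rm train}} .
\]
Note that $2\phi^2\le\theta\le3\phi^2$. Two details that the original pseudocode leaves implicit are taken from its analysis. The end of an episode is not tested, and $\hat V^f(\bot)=0$. The estimate $\hat V^\star$ comes from the training sample at the root.

\begin{algorithm}[h]
\caption{LSVEE$(\F,\epsilon,\delta)$, from~\cite{KAL}}\label{alg:lsvee}
\begin{algorithmic}[1]
\State Call \textsc{DFS-Learn}$(\varnothing,\delta/2)$.
\State For an arbitrary survivor $f$, let $\hat V^\star$ be the average of $\max_af(x,a)$ over the training sample at $\varnothing$.
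\For{$t=1,2,\dots$}
\State Pick any survivor $f_t$ and run $\pi_{f_t}$ for $n_1$ episodes.
\State If the average return is within $\epsilon/2$ of $\hat V^\star$, return $\pi_{f_t}$.
\State Call \textsc{DFS-Learn}$(p,\frac{\delta}{6MH^2n_2})$ on the prefixes $p$ of lengths $1,\dots,H-1$ of the first $n_2$ episodes.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{DFS-Learn}$(p,\delta')$, from~\cite{KAL}}\label{alg:dfs}
\begin{algorithmic}[1]
\For{each action $a$ with $p\circ a\ne\bot$}
\State Draw a \emph{test sample} of $n_{\rm test}$ observations at $p\circ a$. Let $\hat V^f(p\circ a)$ be its average of $\max_{a'}f(x,a')$.
\State If two survivors' estimates differ by more than $20(H-|p|-5/4)u$, the test \emph{fails}: call \textsc{DFS-Learn}$(p\circ a,\delta')$.
\EndFor
\State Draw a \emph{training sample} of $n_{\rm train}$ triples $(x,a,r)$ at $p$, with $a$ uniform and $r$ its reward.
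\State Keep the survivors whose average of $(f(x,a)-r-\hat V^f(p\circ a))^2$ is within $\theta$ of the minimum over survivors.
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:lsvee}}

To use Lemma~\ref{lem:explore} we again need small Bellman errors on $L_t$ and a prediction near $V^\star$ at the root. Both follow from one bound on the residual. We obtain it by reading the elimination step as ordinary least-squares regression of the immediate reward, in the manner of~\cite{RE}. The treatment of the recursion follows~\cite{KAL}. Their instantaneous and cumulative risk bounds are not needed.

\textbf{Accurate Samples:} For a training sample at $s$, condition on the past and define, for each survivor $f$,
\[
d_f=f(x,a)-\hat V^f(s\circ a)-\bar r_s(x,a),\qquad \xi=r-\bar r_s(x,a),\qquad Y_f=(d_f-\xi)^2-\xi^2 .
\]
The sample average $\bar Y_f$ is the loss used for elimination, minus a term that does not depend on $f$. We have $|d_f|\le2$ and $|Y_f|\le4$. Given $(x,a)$, the noise $\xi$ has mean zero and variance at most $1/4$. With $\mu_f=\E d_f^2$, it follows that $\E Y_f=\mu_f$ and $\E Y_f^2=\E[d_f^4+4d_f^2\xi^2]\le5\mu_f$.

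Call a test or training sample at $s$ \emph{accurate} if, for every survivor $f$, its average of $\max_af(x,a)$ is within $\phi/2$ of $V^f(s)$. For a training sample we also require
\begin{equation}\label{eq:acc}
|\bar Y_f-\mu_f|\le(\mu_f+\phi^2)/2 .
\end{equation}
By Hoeffding's inequality, the average of $n$ independent $[0,1]$ variables misses its mean by more than $\alpha$ with probability at most $2e^{-2n\alpha^2}$. So, given the past, a test sample is inaccurate with probability at most $\delta'/(2MKH)$. For a training sample, put $\ell=\log(8MHN/\delta')$. Then~\eqref{eq:bern} with $\lambda=1/10$ implies~\eqref{eq:acc}, so the sample is inaccurate with probability at most $2Ne^{-12\ell}+2Ne^{-\ell}\le\delta'/(2MH)$.

Let $w(s)$ be the maximum of $V^f(s)-V^g(s)$ over current survivors $f,g$. It can only decrease with time, and $w(\bot)=0$. Let $k(s)$ be the number of actions left at $s$, so that a test at $s$ has threshold $(20k(s)-5)u$.

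\begin{lemma}[Guarantee for \textsc{DFS-Learn}]\label{lem:dfs}
As long as all samples have been accurate, $f^\star$ survives, and the following hold at each state $s$ where a call has finished:
(a) $|B^f(s)|\le4u$ for every survivor $f$;
(b) $w(s)\le(20k(s)-12)u$;
(c) no further test at $s$ fails.
\end{lemma}

\begin{proof}
We use induction on the order in which calls finish. Consider the elimination step of a call at $s$. By~\eqref{eq:star} and the accuracy of the test samples, $\mu_{f^\star}\le\phi^2/4$. Thus~\eqref{eq:acc} gives
\[
\bar Y_{f^\star}\le\phi^2\qquad\text{and}\qquad \bar Y_f\ge(\mu_f-\phi^2)/2\ge-\phi^2/2\quad\text{for every survivor } f .
\]
Since $\theta\ge2\phi^2$, the step keeps $f^\star$. Since $\theta\le3\phi^2$, every $f$ it keeps has $\bar Y_f\le4\phi^2$, and hence $\mu_f\le9\phi^2$. Now $|\Delta^f_s-d_f|\le\phi/2$ and the training action is uniform, so
\[
\E_x\max_a|\Delta^f_s(x,a)|\le\Big(\E_x\sum_ad_f(x,a)^2\Big)^{1/2}+\frac\phi2=\sqrt{K\mu_f}+\frac\phi2\le4u .
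\]
This proves (a). Because $f(x,a)-g(x,a)=\Delta^f_s(x,a)-\Delta^g_s(x,a)+V^f(s\circ a)-V^g(s\circ a)$, it also gives
\[
w(s)\le8u+\max_aw(s\circ a).
\]
Each successor $s'$ has $w(s')\le20k(s')u=20(k(s)-1)u$. This is trivial for $s'=\bot$. If the test at $s'$ passed, then $w(s')\le(20k(s')-5)u+\phi$. If it failed, then a call at $s'$ has finished and (b) applies there. This proves (b) at $s$. In any later accurate test at $s$, the estimates differ by at most $w(s)+\phi\le(20k(s)-11)u$, which proves (c).
\end{proof}

\textbf{Counting Calls:} A recursive call at $s$ starts only after a failed test at $s$. The calls in progress at that moment lie in earlier layers, so any previous call at $s$ would have finished, contradicting (c). Thus, before the first inaccurate sample, at most $M(H-1)\le MH-1$ recursive calls start in the entire run.

\textbf{Failure Probability:} Call the invocations made by Algorithm~\ref{alg:lsvee} \emph{top-level}. Suppose the first inaccurate sample falls within a given top-level call, with parameter $\delta'$. By the count above, it is among the first $MKH$ test samples or the first $MH$ training samples drawn within that call. This has probability at most $\delta'$. Summing over the initial call and the at most $MH^2n_2$ top-level calls of the first $MH$ rounds, all their samples are accurate except with probability $\delta/2+\delta/6$.

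By Hoeffding's inequality, the average return in each of these rounds is within $\epsilon/8$ of $V(\pi_{f_t})$, except with total probability $\delta/6$. Finally, apply Lemma~\ref{lem:explore} with $\gamma=\epsilon/8$, taking the first $n_2$ episodes of each round as the exploration episodes. It fails with probability at most $\delta/6$. These probabilities sum to $\delta$. Assume from now on that none of the failures occurs.

\textbf{Termination and Suboptimality:} After the initial call, (b) gives $|V^f(s_1)-V^\star|\le20Hu\le\epsilon/16$ for every survivor $f$. Hence $|\hat V^\star-V^\star|\le\epsilon/16+\phi/2\le\epsilon/8$. Suppose LSVEE does not return within $MH$ rounds. A call has finished at every state of $L_t$ before round $t$, so by (a) the round supplied by Lemma~\ref{lem:explore} has
\[
0\le V^\star-V(\pi_{f_t})\le\epsilon/16+4Hu+\epsilon/8\le\epsilon/4 .
\]
Its average return is then within $\epsilon/8+\epsilon/4+\epsilon/8=\epsilon/2$ of $\hat V^\star$, so LSVEE returns in that round, a contradiction. Therefore LSVEE returns within $MH$ rounds, and its policy has suboptimality at most $\epsilon/8+\epsilon/2+\epsilon/8<\epsilon$.

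\textbf{Sample Complexity:} There are at most $MH^2n_2+MH$ calls in all, top-level or recursive. Apart from its subcalls, each uses at most
\[
Kn_{\rm test}+n_{\rm train}=O\left(\frac{H^4K^2}{\epsilon^2}\log\frac{2MHKN}{\epsilon\delta}\right)
\]
episodes. Multiplying, and adding the at most $MHn_1$ episodes of the main loop, gives the stated bound. \qed

\end{document}
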